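# A Short Proof That Limit Actions Are Berk–Nash Rationalizable

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Esponda and Pouzo (2025) that every limit point of play by Bayesian players with possibly misspecified models is Berk–Nash rationalizable. The assumptions and the conclusion are unchanged. The original proof rests on a law of large numbers that holds uniformly over the parameter space. We instead follow the posterior odds between two small sets of parameters. By an identity of Walker, the drift of the log odds is exactly a difference of two Kullback–Leibler divergences, so the strong law for real-valued martingales suffices. The argument also applies in environments where the uniform law is false.

**Contents**

1. Introduction
2. Single-agent intuition
3. The game
4. Limit beliefs and limit actions
5. Relationship to the original proof
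6. Extensions
7. Appendix

## 1 Introduction

A standard way to defend a solution concept is to show that learning leads to it. For equilibrium concepts, such a defense usually presumes that behavior converges. Esponda and Pouzo (2025, henceforth EP) dispense with this presumption. Their players update within possibly wrong models, forecast one another from past play, and respond myopically. Their main result, Theorem 3, says that every accumulation point of play is almost surely *Berk–Nash rationalizable*.

Most of the work behind this result, however, concerns beliefs. One must show that whenever posteriors and action frequencies converge along a subsequence, the limit posterior is carried by the parameters that best fit the limit frequency. EP do so by first approximating the average log likelihood at all parameters simultaneously. They then estimate the numerator and the denominator of the posterior separately.

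We take a more direct route. To show that a parameter in the support of a limit belief fits as well as any rival, it is enough to compare a neighborhood of the one with a neighborhood of the other. Bayes' rule treats each neighborhood as a single model, whose prediction is the posterior average of its members' predictions. The weights in this average depend on the history, but for a small neighborhood they hardly affect the expected fit. The problem thus reduces to the elementary case of two models.

We obtain EP's theorem in full, with any finite number of players, compact action and parameter sets, unbounded consequences, and supports that may vary with the action. The only limit theorem from probability that we use is the textbook strong law for square-integrable martingale differences.

Berk (1966) showed that, with i.i.d. data, misspecified posteriors concentrate on minimizers of Kullback–Leibler (KL) divergence. Esponda and Pouzo (2016) and Esponda, Pouzo and Yamamoto (2021) extended this conclusion to endogenous data, and the latter paper supplies the uniform law that EP adapt. Fudenberg, Lanzani and Strack (2023) give pathwise concentration bounds when there are finitely many outcomes. Frick, Iijima and Ishii (2023) also work with posterior odds, turning suitable powers of them into supermartingales. Their method uses comparisons of prediction accuracy that hold period by period, whereas we need a comparison only on average.

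Our main device is due to Walker (2003, 2004). Section 2 of Walker (2004) contains, for i.i.d. data, both the one-step identity for a posterior restricted to a set and the application of the martingale strong law to its logarithm. Lian (2009) carries the identity to misspecified i.i.d. models; see also De Blasi and Walker (2013). Sriram and Ramamoorthi (2014) use estimates valid for all mixtures over a small neighborhood, with independent observations and one parameter that fits best at every covariate value. Here the best-fitting parameters depend on the path and on the subsequence. Our contribution is to observe that Walker's martingale, applied to pairs from a countable base, handles this dependence once KL divergence is viewed as a continuous function of beliefs. The final passage from beliefs to actions is EP's, and we include it for completeness.

Section 2 explains the idea for one agent. Section 3 describes the game, and Section 4 contains the entire proof. Section 5 compares it with the original. Section 6 recovers EP's exponential bound on posteriors and weakens their continuity assumption.

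## 2 Single-agent intuition

This section is informal, and the proof does not rely on it.

**Primitives.** An agent who plays $a$ observes a consequence $y$ with density $q(y\mid a)$. She believes the density to be $q_\theta(y\mid a)$ for some $\theta\in\Theta$. Her belief in period $t$ is $\mu_t$. Let $K(\theta,a)$ be the KL divergence between the true density and model $\theta$ at action $a$.

**Example (two models).** Let $\Theta=\{\theta,\theta'\}$. In period $s$, the log odds of $\theta$ against $\theta'$ move by $\ln[q_\theta(y_s\mid a_s)/q_{\theta'}(y_s\mid a_s)]$. However $a_s$ was chosen, this move has conditional mean $K(\theta',a_s)-K(\theta,a_s)$. The noise averages out, so

$$
\frac1t\ln\frac{\mu_t(\theta)}{\mu_t(\theta')}=\frac1t\sum_{s<t}\big[K(\theta',a_s)-K(\theta,a_s)\big]+o(1). \tag{1}
$$

If $\mu_t(\theta)$ stays away from zero along a subsequence, the left side cannot have a negative limit there. Hence $\theta$ fits at least as well as $\theta'$ under any limit of the action frequencies along that subsequence. ♦

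**Sets as models.** With a continuum of parameters, single points may have probability zero, so we replace $\theta$ and $\theta'$ by neighborhoods $U$ and $V$. Equation (1) remains true if, on the right side, the two parameters are replaced by the conditional beliefs $\mu_s(\cdot\mid U)$ and $\mu_s(\cdot\mid V)$. These beliefs are always close to the point masses $\delta_\theta$ and $\delta_{\theta'}$. The same comparison therefore holds up to an arbitrarily small error.

## 3 The game

### 3.1 Setup

The environment is that of EP. The set of players $I$ is finite. Player $i$ has actions $\mathbb A^i$, consequences $\mathbb Y^i$, parameters $\Theta^i$, and a measurable payoff $\pi^i:\mathbb A^i\times\mathbb Y^i\to\mathbb R$. At a profile $a\in\mathbb A:=\times_i\mathbb A^i$, her consequence has true law $Q^i(\cdot\mid a)$, while parameter $\theta$ predicts $Q^i_\theta(\cdot\mid a)$. We write $\Delta X$ for the Borel probability measures on $X$, with the topology of weak convergence ($\Rightarrow$). This space is compact and metrizable whenever $X$ is.

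**Assumption.** The following hold for each player, whose superscript we omit except on her actions.

(i) *Spaces.* $\mathbb A^i$ and $\Theta$ are nonempty compact Euclidean sets, and $\mathbb Y$ is a Borel Euclidean set.

(ii) *Densities.* The laws $Q(\cdot\mid a)$ and $Q_\theta(\cdot\mid a)$ have densities $q(\cdot\mid a)$ and $q_\theta(\cdot\mid a)$ with respect to a Borel measure $\nu$. For $\nu$-a.e. $y$, these are continuous in $a$ and in $(\theta,a)$, respectively.

(iii) *Envelopes.* There are measurable functions $M\ge1$ and $r\ge0$ with $\int Mr\,d\nu<\infty$ such that, for every $(\theta,a)$ and $\nu$-a.e. $y$,

$$
\frac{q(y\mid a)}{M(y)}\le q_\theta(y\mid a)\le M(y)\,q(y\mid a),\qquad q(y\mid a)\le r(y). \tag{2}
$$

(iv) *Payoffs.* The function $\pi(\cdot,y)$ is continuous for $\nu$-a.e. $y$, and $|\pi(a^i,y)|\le h(y)$ for some $h$ with $\int hMr\,d\nu<\infty$.

By continuity, it is enough to check (2) on a countable dense set of pairs $(\theta,a)$. One null set therefore contains all the exceptional $y$, and we delete it from $\mathbb Y$. The conditions then hold everywhere, and the densities are jointly measurable.

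### 3.2 Solution concept

**Optimal actions.** Given a belief $\lambda\in\Delta\Theta^i$ and a forecast $\beta\in\Delta\mathbb A^{-i}$, action $x\in\mathbb A^i$ has expected payoff

$$
W^i(x,\lambda,\beta):=\iiint \pi^i(x,y)\,Q^i_\theta(dy\mid x,a^{-i})\,\beta(da^{-i})\,\lambda(d\theta).
$$

Let $F^i(\lambda,\beta)$ be the set of maximizers of $W^i(\cdot,\lambda,\beta)$.

**KL divergence of a belief.** A belief $\lambda$ predicts the density $q^i_\lambda:=\int q^i_\theta\,\lambda(d\theta)$. Integrating (2) shows that $q^i_\lambda$ satisfies the same bounds as $q^i_\theta$. Define

$$
K^i(\lambda,a):=\int q^i(y\mid a)\ln\frac{q^i(y\mid a)}{q^i_\lambda(y\mid a)}\,\nu^i(dy), \tag{3}
$$

where the integrand is zero when $q^i(y\mid a)=0$. The usual divergence is $K^i(\theta,a):=K^i(\delta_\theta,a)$. The best-fitting parameters under $\sigma\in\Delta\mathbb A$ are

$$
\Theta^{m,i}(\sigma):=\arg\min_{\theta\in\Theta^i}\int K^i(\theta,a)\,\sigma(da).
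$$

**Berk–Nash rationalizability.** For Borel $A\subseteq\mathbb A$, let

$$
\Gamma(A):=\big\{a\in\mathbb A:\ \exists\,\sigma\in\Delta A\ \ \forall i\ \ \exists\,\mu^i\in\Delta\Theta^{m,i}(\sigma)\ \text{ with }\ a^i\in F^i(\mu^i,\sigma^{-i})\big\},
$$

where $\sigma^{-i}$ is the marginal of $\sigma$ on $\mathbb A^{-i}$. A single $\sigma$ must account for the beliefs and the forecasts of all players.

**Definition 1 (EP).** *Call $A$ self-justified when $A\subseteq\Gamma(A)$. The Berk–Nash rationalizable profiles are the members of self-justified sets.*

## 4 Limit beliefs and limit actions

Player $i$ enters period 1 with a full-support prior $\mu^i_1$. Period $t$ unfolds as follows.

- She forms a forecast $\tilde\sigma_t^{-i}\in\Delta\mathbb A^{-i}$ from past profiles and plays some $a^i_t\in F^i(\mu^i_t,\tilde\sigma^{-i}_t)$. Ties are broken by any measurable, possibly random, rule.
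- She observes $a_t$ and her consequence $y^i_t$. Let $\mathcal F_t$ be generated by $a_1,\dots,a_t$ and all consequences before period $t$. Given $\mathcal F_t$, the law of $y_t^i$ is $Q^i(\cdot\mid a_t)$.
- She updates by Bayes' rule:

$$
\mu^i_{t+1}(d\theta)=\frac{q^i_\theta(y^i_t\mid a_t)}{q^i_{\mu^i_t}(y^i_t\mid a_t)}\,\mu^i_t(d\theta). \tag{4}
$$

Almost surely $q^i(y_t^i\mid a_t)>0$ for all $t$. By (2), the update is then well defined and every $\mu_t^i$ has full support.

**Forecasts.** Let $\sigma_t:=t^{-1}\sum_{s\le t}\delta_{a_s}$ be the empirical distribution of play. As in EP, forecasts are assumed *consistent*: on every path, $\sigma_{t_k}\Rightarrow\sigma$ implies $\tilde\sigma^{-i}_{t_k}\Rightarrow\sigma^{-i}$ for all $i$.

**Continuity.** In the proofs of the two lemmas we fix a player and drop her superscript.

**Lemma 1.** *The functions $K^i$ and $W^i$ are jointly continuous.*

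*Proof.* If $f$ is continuous on a product of compact metric spaces, then $(\lambda,z)\mapsto\int f(x,z)\,\lambda(dx)$ is continuous, because $z_n\to z$ implies $f(\cdot,z_n)\to f(\cdot,z)$ uniformly. Thus $q_\lambda(y\mid a)$ is continuous in $(\lambda,a)$ for each $y$.

The integrand in (3) is also continuous in $(\lambda,a)$. This is clear at points where $q>0$. At points where $q=0$, it follows from $|q\ln(q/q_\lambda)|\le q\ln M$. Since $q\ln M\le Mr$, dominated convergence shows that $K$ is continuous.

Likewise, $\int\pi(a^i,y)\,q_\theta(y\mid a)\,\nu(dy)$ is continuous in $(\theta,a)$, with dominating function $hMr$. Integrating out $a^{-i}$ and $\theta$, and using the opening observation, shows that $W$ is continuous. □

**Limit beliefs.** We use the martingale strong law in the following form (Hall and Heyde 1980, Theorem 2.18).[1]

> If $D_t$ is real-valued and $\mathcal F_{t+1}$-measurable, and $\sup_t\mathbb E D_t^2<\infty$, then $t^{-1}\sum_{s<t}\big(D_s-\mathbb E[D_s\mid\mathcal F_s]\big)\to0$ almost surely.

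[1] The partial sums of $\sum_s (D_s-\mathbb E[D_s\mid\mathcal F_s])/s$ form an $L^2$-bounded martingale, so they converge. Kronecker's lemma gives the claim.

**Lemma 2 (Limit beliefs).** *With probability one, for each player $i$ and every subsequence along which $\sigma_{t_k}\Rightarrow\sigma$ and $\mu^i_{t_k}\Rightarrow\mu^i$, we have $\operatorname{supp}\mu^i\subseteq\Theta^{m,i}(\sigma)$.*

*Proof. Step 1: the odds between two sets.* Let $\mathcal U$ be a countable base of nonempty open sets for the topology of $\Theta$. For $U,V\in\mathcal U$, write $\mu_t^U:=\mu_t(\cdot\mid U)$ and $X_t:=\ln[\mu_t(U)/\mu_t(V)]$. Integrating (4) over $U$ and over $V$ gives

$$
X_{t+1}-X_t=\ln\frac{q_{\mu_t^U}(y_t\mid a_t)}{q_{\mu_t^V}(y_t\mid a_t)}. \tag{5}
$$

By (2), this increment is at most $2\ln M(y_t)$ in absolute value. Since $(\ln M)^2\le M$, its second moment is at most $4\int Mr\,d\nu$. Since $\mu_t$ and $a_t$ are $\mathcal F_t$-measurable, its conditional mean is $K(\mu_t^V,a_t)-K(\mu_t^U,a_t)$. The strong law gives, almost surely,

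$$
\frac{X_t}{t}=\frac1t\sum_{s<t}\big[K(\mu_s^V,a_s)-K(\mu_s^U,a_s)\big]+o(1). \tag{6}
$$

Fix a history on which (6) holds for all of the countably many pairs $(U,V)$. The rest of the argument is deterministic.

*Step 2: small sets.* Suppose $\sigma_{t_k}\Rightarrow\sigma$ and $\mu_{t_k}\Rightarrow\mu$. Take $\theta\in\operatorname{supp}\mu$, any $\theta'\in\Theta$, and $\varepsilon>0$. The function $K$ is uniformly continuous on the compact space $\Delta\Theta\times\mathbb A$, and beliefs carried by neighborhoods shrinking to $\theta$ converge to $\delta_\theta$. We can therefore choose $U\ni\theta$, and similarly $V\ni\theta'$, in $\mathcal U$ so that

$$
|K(\mu_s^U,a)-K(\theta,a)|\le\varepsilon,\qquad |K(\mu_s^V,a)-K(\theta',a)|\le\varepsilon\qquad\text{for all } s,a. \tag{7}
$$

For this pair,

$$
0\ \le\ \limsup_k\frac{X_{t_k}}{t_k}\ \le\ \int\big[K(\theta',a)-K(\theta,a)\big]\,\sigma(da)+2\varepsilon. \tag{8}
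$$

The first inequality holds because $X_t\ge\ln\mu_t(U)$ and, $U$ being open, $\liminf_k\mu_{t_k}(U)\ge\mu(U)>0$. The second follows from (6), (7) and $\sigma_{t_k}\Rightarrow\sigma$, since the integrand is bounded and continuous. As $\varepsilon$ and $\theta'$ were arbitrary, $\theta\in\Theta^m(\sigma)$. □

**Limit actions.** Let $Z$ be the set of *limit profiles*, that is, the limits of convergent subsequences of $(a_t)_t$. The next result is EP's Theorem 3. Their Theorem 1 is the case of one player.

**Theorem 1.** *Suppose players are Bayesian and forecasts are consistent. With probability one, $Z\subseteq\Gamma(Z)$, so all limit profiles are Berk–Nash rationalizable.*[2]

*Proof.* Fix a history on which the conclusion of Lemma 2 holds, and let $a\in Z$. By compactness, there is a subsequence along which $a_{t_k}\to a$, $\sigma_{t_k}\Rightarrow\sigma$, and $\mu^i_{t_k}\Rightarrow\mu^i$ for every $i$. Lemma 2 gives $\mu^i\in\Delta\Theta^{m,i}(\sigma)$.

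The set $Z$ is closed. Moreover, $\operatorname{dist}(a_t,Z)\to0$, since otherwise play would have a limit point outside $Z$. Hence

$$
\int\operatorname{dist}(\cdot,Z)\,d\sigma=\lim_k\frac1{t_k}\sum_{s\le t_k}\operatorname{dist}(a_s,Z)=0,
$$

and $\sigma\in\Delta Z$.

Finally, for each $i$ and $x\in\mathbb A^i$, optimality gives

$$
W^i(a^i_{t_k},\mu^i_{t_k},\tilde\sigma^{-i}_{t_k})\ \ge\ W^i(x,\mu^i_{t_k},\tilde\sigma^{-i}_{t_k}).
$$

Consistency of forecasts and Lemma 1 allow us to pass to the limit, so $a^i\in F^i(\mu^i,\sigma^{-i})$. Thus $a\in\Gamma(Z)$. □

[2] EP state the theorem under the marginal law of the action path, and that version follows. By inner regularity, our probability-one set of histories contains a $\sigma$-compact set of probability one. Its projection is a Borel set of action paths with marginal probability one, and the property $Z\subseteq\Gamma(Z)$ depends only on the action path.

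The null set is fixed in Step 1, before any subsequence or parameter is selected. This is why $(t_k)_k$, $\sigma$, and the two neighborhoods may all depend on the realized history.

## 5 Relationship to the original proof

EP's argument is the only earlier proof we know of that covers the theorem in this generality. It shares three ingredients with ours: continuity of payoffs and KL divergence, the scalar martingale strong law, and the passage from limit beliefs to limit actions. To get from the scalar law to limit beliefs, it takes four further steps.

1. It bounds the second moment of local suprema of the log-likelihood ratio, uniformly over actions (EP, Section S1.1).
2. It shows that the expected local oscillation of that ratio is small, again uniformly over actions (EP, Section S1.1).
3. It inserts these bounds into the proof of Lemma 2 of Esponda, Pouzo and Yamamoto (2021) to obtain, almost surely,
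$$
\sup_{\theta\in\Theta}\left|\frac1t\sum_{s\le t}\ln\frac{q(y_s\mid a_s)}{q_\theta(y_s\mid a_s)}-\int K(\theta,a)\,\sigma_t(da)\right|\to0. \tag{9}
$$
4. It bounds the numerator of the posterior using a separation gap, and the denominator using the prior mass of near-minimizers (EP, Section S1).

Here these four steps are replaced by the identity (5) and the comparison (7)–(8). We take no supremum of likelihoods, use no finite cover of $\Theta$, and do not estimate the normalizing constant, which cancels in (5). In exchange, we need $K$ to be continuous in beliefs as well as in parameters. The dominated convergence argument for this is the same, because mixtures inherit (2). Section 6.2 shows that our proof remains valid in environments where (9) is false.

## 6 Extensions

### 6.1 Exponential concentration

EP's Lemma 1 also says that poorly fitting parameters lose probability exponentially fast. Theorem 1 does not require this rate, but it can be read off from (8).

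**Proposition 1.** *With probability one, the following holds for each $i$. If $\sigma_{t_k}\Rightarrow\sigma$ and $E\subseteq\Theta^i$ is closed and disjoint from $\Theta^{m,i}(\sigma)$, then there is $\rho>0$ such that $\mu^i_{t_k}(E)\le e^{-\rho t_k}$ for all large $k$.*

*Proof.* See the Appendix. □

### 6.2 Continuity in total variation

Continuity of the densities at each consequence can be weakened to continuity of the distributions in total variation.

**Proposition 2.** *Replace the continuity requirement in (ii) by the following: the densities are jointly measurable, they satisfy (2) everywhere, and the maps $a\mapsto q(\cdot\mid a)$ and $(\theta,a)\mapsto q_\theta(\cdot\mid a)$ are continuous into $L^1(\nu)$. Then Lemmas 1 and 2, Theorem 1, and Proposition 1 remain true.*

*Proof.* See the Appendix. □

The uniform law can fail under these hypotheses. We show this with densities that track the sample, a device familiar from Barron, Schervish and Wasserman (1999).

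**Example (failure of the uniform law).** Let $\mathbb Y=[0,1)$, let $\nu$ be Lebesgue measure, and let $q\equiv1$. For $j=2,3,\dots$ in turn, divide $\mathbb Y$ into $j^2$ equal intervals and list all unions of $j$ of them. This produces a sequence of sets $E_1,E_2,\dots$ with $\nu(E_n)\to0$. Let $\Theta=\{0\}\cup\{1/n:n\ge1\}$ and, for every action, set

$$
q_0\equiv1,\qquad q_{1/n}=\frac{1+\mathbf 1_{E_n}}{1+\nu(E_n)}.
$$

Then (2) holds with $M=2$ and $r=1$, and $\|q_{1/n}-q_0\|_1\le2\nu(E_n)\to0$. Proposition 2 therefore applies, for any payoff satisfying (iv).

Now take any sample $y_1,\dots,y_t$. For every $j>t$, some listed set of measure $1/j$ contains the whole sample. At the corresponding parameter, the sample average in (9) equals $\ln(1+1/j)-\ln2$. Since $K\ge0$, the supremum in (9) is at least $\ln2$, in every period and on every path. ♦

## 7 Appendix

### 7.1 Proof of Proposition 1

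Fix a history as in Step 1 of Lemma 2. The second inequality in (8) uses neither the convergence of posteriors nor the condition $\theta\in\operatorname{supp}\mu$. Apply it to $\theta\in E$ and $\theta'\in\Theta^m(\sigma)$; the latter set is nonempty by continuity and compactness. For small $\varepsilon$, the right side of (8) is negative. Since $\ln\mu_t(U)\le X_t$, every $\theta\in E$ has an open neighborhood $U$ with

$$
\limsup_k\frac1{t_k}\ln\mu_{t_k}(U)<0.
$$

Finitely many such neighborhoods cover the compact set $E$. Adding their probabilities gives the result. □

### 7.2 Proof of Proposition 2

Only Lemma 1 needs a new argument. All densities vanish outside $\{r>0\}$, where $\nu$ is $\sigma$-finite, so Tonelli's theorem is available.

Let $(\lambda_n,a_n)\to(\lambda,a)$. By Skorokhod's representation theorem, there are $\Theta$-valued random variables $\vartheta_n$ and $\vartheta$, with laws $\lambda_n$ and $\lambda$, such that $\vartheta_n\to\vartheta$ almost surely. By bounded convergence,

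$$
\|q_{\lambda_n}(\cdot\mid a_n)-q_\lambda(\cdot\mid a)\|_1\ \le\ \mathbb E\,\|q_{\vartheta_n}(\cdot\mid a_n)-q_\vartheta(\cdot\mid a)\|_1\ \to\ 0.
$$

Every subsequence thus has a further subsequence along which $q_{\lambda_n}(\cdot\mid a_n)\to q_\lambda(\cdot\mid a)$ and $q(\cdot\mid a_n)\to q(\cdot\mid a)$ almost everywhere. Along it, the dominated convergence argument of Lemma 1 gives $K(\lambda_n,a_n)\to K(\lambda,a)$. Hence $K$ is continuous. The same subsequence argument applies to $\int\pi(a^i,y)\,q_\theta(y\mid a)\,\nu(dy)$, and continuity of $W$ follows as before. □
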